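\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Wh}{\widehat{W}}
\newcommand{\Kh}{\widehat{K}}
\newcommand{\fres}{f_{\mathrm{res}}}

\begin{document}

\title{Exactly Budget-Neutral Treatment Allocation Under Unknown Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a policy maker who allocates a treatment by lottery and wants to use experimental data to target it without spending more. The benefits and $m$ types of cost are unknown, heterogeneous, and of either sign. We construct an estimated rule whose expected costs equal those of the lottery and whose expected welfare is at least that of the lottery. Both properties hold without a remainder term, for every bounded data generating process and every sample size. The same rule attains the minimax rate of regret against the best equally costly mixture from a VC class. We also determine when such guarantees leave room for improvement. They do if and only if there are at least $2m+1$ observations and the conditional effects on the outcome and the costs are linearly independent where the status quo randomizes. A version of the rule stays within the Gibbs rules of PAC-Bayesian analysis, with the prior as the lottery.
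\end{abstract}

\section{Introduction}

This paper shows that a treatment rule can be learned from a finite sample so that it meets unknown budgets exactly in expectation. Empirical welfare maximization (Kitagawa and Tetenov, 2018; Athey and Wager, 2021) comes with sharp regret bounds when the feasible rules are known. When costs must be estimated, rules that look cheap in the sample tend to be selected, and existing guarantees are approximate. Sun (2021) proves that no selection from a class of deterministic rules can be both asymptotically feasible and asymptotically optimal, uniformly over a rich set of distributions. Pellatt (2022) proposes stochastic rules that allow for cost savings and compares them with the best rules of the same cost. He points out that when his rule is tuned to a given budget, its low regret may come with overspending.

We consider a program that is currently run as a lottery, as was the Oregon Medicaid expansion (Finkelstein et al., 2012). The budget is whatever the lottery costs, and need not be known. An analyst is asked to promise that, averaging over the experimental sample, the new rule will cost the same as the lottery and do at least as much good. The promise must hold whatever the distribution of the data. It matters most to an agency that runs many programs, because errors with mean zero cancel across programs and biases do not. It is not evident that any rule other than the lottery can keep this promise. Balancing a budget involves a ratio of unknown means, and such ratios have no unbiased estimators.

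Our contributions are as follows. First, we characterize when improvement is possible (Theorem \ref{thm:iff}). With $m$ budgets, the threshold is exactly $2m+1$ observations. From that sample size on, a single estimator keeps the promise and strictly raises expected welfare wherever any such estimator can. Second, we construct an estimator that keeps the promise and satisfies an oracle inequality (Theorem \ref{thm:main}). Suppose the comparison class has VC dimension $V$, the lottery's treatment probabilities lie in $[\alpha,1-\alpha]$, and the class can move costs by $\gamma$ in every direction. The regret is then at most of order
\begin{equation}\label{eq:rate}
\min\left\{1,\ \frac{1}{\gamma}\sqrt{\frac{V+\log(1/\alpha)}{n}}\right\},
\end{equation}
with a constant polynomial in $m$. The estimator does not use $V$ or $\gamma$. Third, we prove that \eqref{eq:rate} is the minimax rate (Theorem \ref{thm:lower}). The part involving $V$ is unavoidable even if the welfare guarantee is dropped and small overruns are allowed. Exactness therefore costs nothing in rate unless $\alpha$ is exponentially small in $V$.

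The starting point is easy to describe for one budget. Let $h_1,h_2$ be two changes to the lottery, with costs $k_1,k_2$ and welfare effects $y_1,y_2$. The change
\[
(y_1k_2-y_2k_1)\,(k_2h_1-k_1h_2)
\]
costs nothing and raises welfare by $(y_1k_2-y_2k_1)^2$. Its coefficients are cubic polynomials in the unknown means, so three observations estimate it without bias. Such a step is very small. Most of the work lies in combining many steps so that they travel from the lottery to the efficient frontier. We do this with stopping times, since truncating an estimate to obtain valid probabilities would introduce bias.

Section \ref{sec:lit} reviews related work. Section \ref{sec:setup} gives the setting, the characterization and the estimator. Section \ref{sec:analysis} contains the upper and lower bounds. Section \ref{sec:impl} comments on implementation and Section \ref{sec:conc} concludes. All proofs are in the Appendix.

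\section{Related Literature}\label{sec:lit}

Bhattacharya and Dupas (2012) study treatment allocation under a quantity constraint, and Kalashnov et al.\ (2026) estimate priority scores when costs are uncertain. The closest papers to ours are Sun (2021) and Pellatt (2022). From the latter we take the setting with signed costs, the use of stochastic rules, and the comparison with rules of the same cost. In Sun's application, as here, the budget is the cost of the current policy. Her impossibility theorem concerns the probability that a deterministic rule overspends, so it does not conflict with our results on the expected cost of a stochastic rule. The paper \emph{Improving on a Lottery} (2025) studies asymptotically efficient estimation of rules that are penalized for departing from a benchmark. Safe policy improvement (Thomas et al., 2015) protects a baseline up to a chosen error probability. To our knowledge, no earlier method gives exact finite-sample guarantees for unknown costs and welfare together.

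Exact guarantees in expectation are known for other problems. Conformal risk control (Angelopoulos et al., 2024) gives one for a loss that is monotone in a scalar parameter. Without monotonicity, the guarantees of Angelopoulos (2026) involve a stability term, of order $n^{-1/2}$ up to logarithms for general bounded losses. Chzhen and Schreuder (2022) use ranks to obtain exact demographic parity when group membership is observed at prediction time. In problems without budgets, learning rules that never lower expected payoff go back to the absolutely expedient rules of Lakshmivarahan and Thathachar (1973) and B\"orgers et al.\ (2004). Our use of small unbiased steps, scaled by the current weights, comes from that literature. See also Bousquet et al.\ (2022) on monotone learning and Even-Dar et al.\ (2008) on regret against a fixed mixture.

Two further ideas are borrowed. Derezi\'nski and Mahoney (2019) remove the bias of matrix inversion by weighting with a determinant. Bernoulli factories (Keane and O'Brien, 1994) produce exact samples from unknown means, and Dughmi et al.\ (2021) use them to make approximate incentive constraints exact. Such factories generally need an unbounded number of observations, whereas our sample size is fixed.

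\section{Setup and Assumptions}\label{sec:setup}

\subsection{Statistical Setting and Policy Maker's Problem}

An observation is $Z=(Y,C,D,X)$. It consists of an outcome $Y$, a vector of costs $C\in\mathbb{R}^m$ with $m\ge1$, a treatment indicator $D$, and covariates $X$ in a Borel set $\mathcal X\subset\mathbb{R}^{d_x}$. We observe $(Y,C)=(Y_D,C_D)$, where $(Y_0,C_0)$ and $(Y_1,C_1)$ are the potential outcomes and costs. Throughout, $d=m+1$ and $\|\cdot\|$ is the Euclidean norm.

\begin{assumption}\label{as:model}
(i) $Z_1,\dots,Z_n$ are i.i.d. (ii) $(Y_0,Y_1,C_0,C_1)$ is independent of $D$ given $X$. (iii) The propensity score $e(x)$ is a known function with values in $[\kappa,1-\kappa]$, where $\kappa>0$. (iv) All potential outcomes and costs lie in $[-\kappa,\kappa]$.
\end{assumption}

For variables with known bounds, (iv) is a choice of units. Let $\mathcal Q$ be the set of all distributions $Q$ of $(Y_0,Y_1,C_0,C_1,D,X)$ that satisfy the assumption. We write $P$ and $P_X$ for the implied laws of $Z$ and $X$. Define
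\[
(\Gamma_0,\Gamma_1,\dots,\Gamma_m)=\left(\frac{D}{e(X)}-\frac{1-D}{1-e(X)}\right)(Y,C)\in[-1,1]^d,\qquad \delta_k(x)=E[\Gamma_k\mid X=x].
\]
Thus $\delta_0$ is the conditional average effect on the outcome and $\delta_1,\dots,\delta_m$ are the effects on costs. A rule is a measurable map $f:\mathcal X\to[0,1]$ giving the probability of treatment. Its welfare and costs are
\[
W(f)=E[\Gamma_0f(X)],\qquad K(f)=\big(E[\Gamma_kf(X)]\big)_{k=1}^m .
\]
We apply the same notation to any bounded function. An estimator $\hat f$ assigns a rule to each sample, in a jointly measurable way. The status quo is a known rule $f_0$, and the budget is the unknown vector $B=K(f_0)$.

\begin{definition}
An estimator is \emph{safe} if $EW(\hat f)\ge W(f_0)$ and $EK(\hat f)\le K(f_0)$ in each coordinate, for every $Q\in\mathcal Q$. It is \emph{budget neutral} if $EK(\hat f)=K(f_0)$ for every $Q\in\mathcal Q$. The expectations are over the sample.
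\end{definition}

Let $I=\{x:0<f_0(x)<1\}$. We call $Q$ \emph{regular} if the functions $\delta_01_I,\dots,\delta_m1_I$ are linearly independent in $L^2(P_X)$.

\begin{theorem}\label{thm:iff}
Let Assumption \ref{as:model} hold.

(a) If $n\ge 2m+1$, there is a safe and budget-neutral estimator with $EW(\hat f)>W(f_0)$ at every regular $Q$.

(b) If $n\le 2m$, or if $Q$ is not regular, then every safe estimator has $EW(\hat f)=W(f_0)$ and $EK(\hat f)=K(f_0)$ at $Q$.
\end{theorem}

With one budget, a lottery is thus undominated with two observations and dominated with three. A deterministic status quo is never dominated.

The theorem also indicates the appropriate benchmark. Suppose $m=1$ and $\delta_0=-\delta_1$. Better targeting would then raise welfare and save money, yet no safe estimator gains anything. Safe estimators therefore cannot in general compete with cheaper rules. For a convex class $\G$ of rules containing $f_0$, we define the frontier
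\[
W^*(b)=\sup\{W(g):g\in\G,\ K(g)=b\},\qquad \sup\emptyset=-\infty,
\]
and the regret $R(f)=W^*(B)-W(f)$. When the budgets bind, $W^*(B)$ is the usual optimum subject to $K(g)\le B$.

\subsection{Empirical Approach}

Let $\Wh$ and $\Kh$ be the sample analogs of $W$ and $K$ computed from the first $n_0=\lceil n/2\rceil$ observations. The estimator must take values in a convex set $\mathcal C\supset\G$ of permitted rules.

\begin{assumption}\label{as:class}
(i) There is a known $\alpha\in(0,1/2]$ such that $(f_0-\alpha g)/(1-\alpha)\in\mathcal C$ for all $g\in\G$. (ii) For each sample, $\{(\Wh(g),\Kh(g)):g\in\G\}$ is compact.
\end{assumption}

Part (i) says that the status quo can be viewed as using $g$ with probability $\alpha$. If all rules are permitted, it holds whenever $\alpha\le f_0\le1-\alpha$. We take all suprema and maximizers below to be measurable.

We first define a single step. For $a_1,\dots,a_m\in\mathbb R^d$, the cross product $J(a_1,\dots,a_m)\in\mathbb R^d$ is defined by
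\[
\langle y,J(a_1,\dots,a_m)\rangle=\det(y,a_1,\dots,a_m)\quad\text{for all }y\in\mathbb R^d.
\]
Let $h=(h_1,\dots,h_d)$ be functions on $\mathcal X$ with values in $[-1,1]$, and put $a_k(Z)=\Gamma_kh(X)/\sqrt d$. Let $A$ be the $d\times d$ matrix with rows $Ea_0(Z),\dots,Ea_m(Z)$. Then
\begin{equation}\label{eq:A}
(W,K)(\langle y,h\rangle)=\sqrt d\,Ay,\qquad y\in\mathbb R^d.
\end{equation}

\begin{definition}\label{def:xi}
Fix a block length $N$ and let $M=4d\sqrt N$. Given a block of $N$ observations and an index $k$, let $S_t$ be the sum of $a_k(Z)$ over its first $t$ members. Let $\tau$ be the first $t$ with $\|S_t\|\ge M$, or $N$ if there is none, and set $U_k=S_\tau/(M+1)$. Compute $U_0,\dots,U_m$ and second copies $U_1',\dots,U_m'$ from $2m+1$ disjoint blocks. The \emph{step} for $h$ is
\[
\xi=(\xi_1,\dots,\xi_d)=\det(U_0,\dots,U_m)\,J(U_1',\dots,U_m').
\]
\end{definition}

Next, fix orthonormal vectors $o_1,\dots,o_m\in\mathbb R^d$ orthogonal to $\mathbf 1=(1,\dots,1)$, with signs chosen so that $J(o_1,\dots,o_m)=\mathbf 1/\sqrt d$. Let $s_1,\dots,s_d\in\mathbb R^m$ be the columns of the matrix with rows $o_k$. They are the vertices of a regular simplex, with $\sum_js_j=0$ and $\|s_j\|\le1$. For $l\ge1$, set
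\[
r_l=2^l\cdot1000\sqrt{\frac{d^7\log(d/\alpha)}{n}},\quad
\beta_l=\Big(\frac\alpha d\Big)^{2^l},\quad
N_l=\Big\lceil\frac{64d^3}{r_l^2}\Big\rceil,\quad
T_l=\Big\lceil3000d^3\log\frac1{\beta_l}\Big\rceil,
\]
and let $\eta=1/(44d)$.

\medskip
\noindent\hrulefill

\noindent\textbf{The budget-neutral estimator}

\smallskip\noindent\emph{Step 1: Candidates.} For $l=1,2,\dots$ and $j=1,\dots,d$, let $g_{lj}$ maximize $\Wh(g)$ over $g\in\G$ subject to $\Kh(g-f_0)=r_ls_j$. Accept level $l$ if all $d$ programs are feasible and $\Wh(g_{lj}-f_0)\ge2r_l$ for all $j$. Stop at the first level that is not accepted, and call it $L+1$.

\smallskip\noindent\emph{Step 2: Write the status quo as a mixture.} Give weight $\beta_l/d$ to each $g_{lj}$ with $l\le L$. With $\beta=\sum_{l\le L}\beta_l$, give the remaining weight $1-\beta$ to the residual rule
\[
\fres=\frac{1}{1-\beta}\Big(f_0-\sum_{l\le L}\sum_{j\le d}\frac{\beta_l}{d}g_{lj}\Big).
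\]

\noindent\emph{Step 3: Transfers.} For $l=1,\dots,L$, set $h_j=g_{lj}-\fres$ and repeat the following $T_l$ times. Compute a step $\xi$ for $h$ from unused observations, with block length $N_l$, and put $\xi_0=-\sum_{j\ge1}\xi_j$. If $w_0,w_1,\dots,w_d$ are the current weights of $\fres,g_{l1},\dots,g_{ld}$, update them simultaneously by
\[
w_j\leftarrow w_j+\eta\Big(\min_{0\le i\le d}w_i\Big)\xi_j,\qquad j=0,\dots,d .
\]

\noindent\emph{Output.} The mixture $\hat f_{\mathrm{BN}}$ with the final weights.

\noindent\hrulefill
\medskip

The costs of the candidates at level $l$ surround the budget at a distance of about $r_l$. Low levels lose little welfare, but their cost differences may be too small to detect. Weight that one level fails to absorb is offered to the next.

\subsection{Initial Properties of the Transfers}

The first lemma says that a step always has zero expected cost and nonnegative expected benefit. If the candidates surround the budget and raise welfare, it also moves weight toward each of them at a rate that does not depend on $r$.

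\begin{lemma}\label{lem:step}
Let $\xi$ be as in Definition \ref{def:xi}.

(a) $\|\xi\|\le1$. For every $Q$ there is $c>0$ such that $A\,E\xi=(c\det(A)^2,0,\dots,0)$.

(b) Let $r>0$ and $N\ge64d^3/r^2$. If $W(h_j)\ge r$ and $\|K(h_j)-rs_j\|_\infty\le r/(4d^2)$ for all $j$, then $E\xi_j\ge1/(11d)$ for $j=1,\dots,d$.
\end{lemma}

Denote the estimation error in Step 1 by
\[
\Delta=\sup_{g\in\G}\big\|(\Wh,\Kh)(g-f_0)-(W,K)(g-f_0)\big\|_\infty .
\]
We write $E_1$ for expectation given the first $n_0$ observations.

\begin{lemma}\label{lem:level}
Under Assumptions \ref{as:model} and \ref{as:class}, the following hold.

(a) The estimator uses at most $n$ observations, all weights stay positive, and $\hat f_{\mathrm{BN}}\in\mathcal C$.

(b) Let $z_l$ be the weight of $\fres$ after level $l\le L$. If $r_l\ge8d^2\Delta$, then $E_1z_l\le\beta_l$.
\end{lemma}

\section{Finite-Sample Analysis}\label{sec:analysis}

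We write $\lesssim$ for an inequality up to an absolute constant, and $\lesssim_m$ when the constant is a polynomial in $m$. For $\gamma\in(0,1]$, let $\mathcal Q_\gamma$ be the set of $Q\in\mathcal Q$ for which $K(\G)$ contains the closed ball of radius $\gamma$ around $B$.

\subsection{Regret Bounds and Oracle-Type Inequalities}

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:model} and \ref{as:class} hold, and set
\[
\varepsilon_n=d^4\Big(\sqrt{E\Delta^2}+\sqrt{\log(1/\alpha)/n}\Big).
\]

(a) For every $n$ and every $Q\in\mathcal Q$,
\[
EK(\hat f_{\mathrm{BN}})=K(f_0)\qquad\text{and}\qquad EW(\hat f_{\mathrm{BN}})\ge W(f_0).
\]

(b) For every $n$ and every $Q\in\mathcal Q$, $\ E\|K(\hat f_{\mathrm{BN}})-B\|^2\lesssim\varepsilon_n^2$.

(c) Let $u\ge0$ and $\gamma>0$ satisfy
\begin{equation}\label{eq:slope}
W^*(b)\ge W^*(B)-u\|b-B\|\qquad\text{whenever }\|b-B\|\le\gamma .
\end{equation}
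Then
\[
E\max\{R(\hat f_{\mathrm{BN}}),0\}\lesssim(1+u)\,\varepsilon_n+\frac{\varepsilon_n^2}{\gamma^2}.
\]
For every $Q\in\mathcal Q_\gamma$, the left-hand side is $\lesssim\min\{1,\varepsilon_n/\gamma\}$.
\end{theorem}

Parts (a) and (b) need no constraint qualification. Part (b) shows that neutrality is not achieved by offsetting large overruns with large savings. In (c), $u$ bounds the shadow prices near the budget. It is a population quantity and is not an input to the estimator.

\begin{corollary}\label{cor:vc}
Suppose $\alpha\le f_0\le1-\alpha$ and all rules are permitted. Let $\G$ be the convex hull of $\F\cup\{f_0\}$, where $\F$ is a class of deterministic rules.

(a) If $\F$ has VC dimension $V\ge1$, then $\varepsilon_n\lesssim_m\sqrt{(V+\log(1/\alpha))/n}$. Hence the expected regret on $\mathcal Q_\gamma$ is $\lesssim_m$ the rate in \eqref{eq:rate}.

(b) Take nested finite partitions of $\mathcal X$ that generate its Borel sets, the $n$th having $o(n)$ cells. At sample size $n$, let $\F$ consist of the indicators of unions of cells. If $\delta_1,\dots,\delta_m$ are linearly independent in $L^2(P_X)$, then
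\[
EW(\hat f_{\mathrm{BN}})\to\sup\{W(f):f\text{ is any rule with }K(f)=B\}.
\]
\end{corollary}

If $\delta_1,\dots,\delta_m$ are dependent, Theorem \ref{thm:iff} rules out any safe improvement. The estimator in (b) therefore reaches, at every $Q$, the highest limiting welfare available to a safe and budget-neutral estimator.

A common way to avoid overspending is to leave a margin of order $n^{-1/2}$ unspent. At a positive shadow price, this forgoes welfare of the same order. The next result shows that our estimator, with no change of tuning, need not pay that price.

\begin{proposition}\label{prop:fast}
In the setting of Corollary \ref{cor:vc}, let $\F$ be finite and fix $Q$. Suppose that, for some $p\in\mathbb R^m$, exactly $d$ members of $\F\cup\{f_0\}$ maximize $W-\langle p,K\rangle$, and that $B$ is interior to the convex hull of their costs. Then there is $c>0$ such that $ER(\hat f_{\mathrm{BN}})\le e^{-c\sqrt n}$ for all large $n$.
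\end{proposition}

\subsection{Gibbs Rules and the Normal Prior}

A policy maker may require the new rule to be a lottery over an approved family $\{f_\theta:\theta\in\Theta\}$. Following Pellatt (2022), write $f_{G,\rho}=\int f_\theta\,d\rho(\theta)$ for the Gibbs rule of a distribution $\rho$, where $f_\theta(x)$ is jointly measurable. A prior $\pi$ now serves as the status quo.

\begin{corollary}\label{cor:gibbs}
Let $f_0=f_{G,\pi}$, $\mathcal C=\{f_{G,\rho}:\rho\ll\pi\}$ and $\G=\{f_{G,\rho}:d\rho/d\pi\le1/\alpha\}$, with $\alpha\in(0,1/2]$.

(a) The estimator is a Gibbs rule, and Theorem \ref{thm:main} applies with $\varepsilon_n\lesssim_m\sqrt{\log(1/\alpha)/n}$.

(b) Let $f_\theta(x)=1\{\phi(x)^\intercal\theta>0\}$ with $\theta\in\mathbb R^q$, and take $\pi=N(0,I_q/q)$, $n\ge2$ and $\alpha=(e^2n)^{-q/2}$. Suppose $P_X(f_\theta\ne f_{\theta'})\le\nu\|\theta-\theta'\|$ for all unit vectors $\theta,\theta'$. Let $\mathcal M$ be the convex hull of $\{f_\theta:\|\theta\|=1\}$, and suppose $K(\mathcal M)$ contains the ball of radius $\gamma\le1$ around $B$. Then every $f\in\mathcal M$ with $K(f)=B$ satisfies
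\[
W(f)-EW(\hat f_{\mathrm{BN}})\lesssim_m\frac{\sqrt{q\log n}+\nu}{\gamma\sqrt n}.
\]
\end{corollary}

The prior and the condition involving $\nu$ are essentially those of Theorem 4.3 in Pellatt (2022). For a given budget, the bound there has leading term $\sqrt{q/n}\log n$ and contains a random Lagrange multiplier. When the budget is the cost of the prior, part (b) gives a nonrandom bound together with exact neutrality.

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $\F$ have VC dimension $V\ge2m+1$, let $f_0\equiv\alpha\in(0,1/2]$, and let $\G$ be the convex hull of $\F\cup\{f_0\}$. Let $0<\gamma\le\kappa/(8m)$. There is $c>0$, depending only on $m$ and $\kappa$, for which the following hold.

(a) Every safe estimator satisfies
\[
\sup_{Q\in\mathcal Q_\gamma}ER(\hat f)\ge c\min\left\{1,\frac1\gamma\sqrt{\frac{V+\log(1/\alpha)}{n}}\right\}.
\]

(b) The same bound without the term $\log(1/\alpha)$ holds for every estimator such that $EK_k(\hat f)\le B_k+c\min\{\gamma,\sqrt{V/n}\}$ for all $k$ and all $Q\in\mathcal Q_\gamma$.
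\end{theorem}

Together with Corollary \ref{cor:vc}, this determines the minimax regret of safe estimators in $n$, $V$, $\gamma$ and $\alpha$, up to factors depending only on $m$ and $\kappa$. A deterministic status quo admits no safe improvement, but randomizing with probability $e^{-V}$ already restores the rate $\gamma^{-1}\sqrt{V/n}$.

\section{Implementation Details}\label{sec:impl}

Step 1 solves $O(d\log n)$ constrained welfare maximization problems, which are as hard as $\G$ makes them. Step 3 is a single pass through the remaining data. Our numerical constants were chosen to keep the proofs short and are far too large for samples of ordinary size. We have not studied their tuning numerically. Theorem \ref{thm:main}(a) does not depend on them. Its proof applies to any radii, block lengths and numbers of steps that fit in the sample. It also applies to any candidates in $\G$ computed from the first $n_0$ observations, so approximate optimization in Step 1 cannot compromise safety or neutrality.

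\section{Conclusion}\label{sec:conc}

A lottery can be replaced by an estimated rule that has exactly the same expected costs, never has lower expected welfare, and approaches the frontier at the minimax rate. Such an improvement requires a randomized status quo, linearly independent effects, and $2m+1$ observations, and these conditions suffice.

The proof of Theorem \ref{thm:main} uses only that each observation supplies unbiased linear estimates of $W(h)$ and $K_k(h)$ bounded by $\sup|h|$. It therefore covers other constraints. Consider classification with a binary label $Y$ and a binary group $G$. Pair the observations and use the cost scores
\[
1\{G=1,\ G'=0,\ Y=Y'=y\}\,\frac{h(X)-h(X')}{2},\qquad y=0,1 .
\]
With $f_0\equiv1/2$, neutrality says that error rates are exactly equal across groups, on average over the training sample. The classifier does not need $G$ at prediction time.

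Several questions remain. We do not know the best dependence on $m$. Our guarantees rely on known propensity scores, and our budget is the cost of a status quo, not a number set in advance. It would also be useful to find a version that does not split the sample.

\appendix
\section{Proofs}

\subsection{Preliminaries and Results From Earlier Literature}

The determinant and the cross product are linear in each argument. By Hadamard's inequality, each is bounded in norm by the product of the norms of its arguments. We also use two standard results.

\begin{itemize}
\item[(F1)] If $\F$ is a class of indicators with VC dimension $V\ge1$ and $|\Gamma|\le1$, then for $N$ i.i.d.\ observations, $E\sup_{f\in\F}(N^{-1}\sum_i\Gamma_if(X_i)-E[\Gamma f(X)])^2\lesssim V/N$. See van der Vaart and Wellner (1996, Theorems 2.6.7 and 2.14.1).
\item[(F2)] For bounded measurable $\psi$ and $\rho\ll\pi$, $\int\psi\,d\rho\le D_{\mathrm{KL}}(\rho,\pi)+\log\int e^\psi d\pi$. This is the Donsker--Varadhan inequality.
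\end{itemize}

Any two rules differ in welfare by at most $1$, so $R\le1$. The frontier $W^*$ is concave because $\G$ is convex. It follows that \eqref{eq:slope} holds with $u=1/\gamma$ on $\mathcal Q_\gamma$. Also, \eqref{eq:slope} and $W^*(b)+W^*(2B-b)\le2W^*(B)$ give
\begin{equation}\label{eq:upper}
W^*(b)\le W^*(B)+u\|b-B\|\qquad\text{whenever }\|b-B\|\le\gamma .
\end{equation}

For an estimator $\hat f$, write $v_Q(x)=E_Q\hat f(x)-f_0(x)$. The next lemma parallels the fact that an unbiased test is similar on the boundary of the null hypothesis.

\begin{lemma}\label{lem:null}
Let $\hat f$ be safe and $u\ge0$. If $\delta_0=u\delta_1$ under $Q$, then $v_Q=0$ $P_X$-almost everywhere.
\end{lemma}

\begin{proof}
Let $h=\operatorname{sign}(v_Q)$. Let $Q'\in\mathcal Q$ have the same $P_X$, zero costs, $Y_0=0$ and $Y_1=-\kappa h(X)$. For $t\in(0,1)$, the mixture $Q_t=(1-t)Q+tQ'$ is in $\mathcal Q$ and has $\delta_0-u\delta_1=-t\kappa h$. Safety at $Q_t$ gives $\int hv_{Q_t}dP_X\le0$. Since $|v_{Q_t}-v_Q|\le nt$, letting $t\to0$ gives $\int|v_Q|dP_X\le0$.
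\end{proof}

\subsection{Proofs for Section \ref{sec:setup}}

We begin with Lemma \ref{lem:step}, which is used for Theorem \ref{thm:iff}.

\begin{proof}[Proof of Lemma \ref{lem:step}]
Part (a). Let $A_k$ be row $k$ of $A$. Since $\|a_k(Z)\|\le1$, we have $\|S_\tau\|\le M+1$. Thus $\|U_k\|\le1$ and $\|\xi\|\le1$. By Wald's identity, $EU_k=c_kA_k$ with $c_k=E\tau/(M+1)>0$. Independence of the blocks and multilinearity give
\begin{equation}\label{eq:Exi}
E\xi=\det(EU_0,\dots,EU_m)\,J(EU_1,\dots,EU_m)=c\det(A)\,J(A_1,\dots,A_m),
\end{equation}
where $c=c_0c_1^2\cdots c_m^2$. The vector $J(A_1,\dots,A_m)$ is orthogonal to $A_1,\dots,A_m$, and its inner product with $A_0$ is $\det(A)$.

Part (b). For $k\ge1$, the vector $\sqrt dA_k/r$ is within $1/(4d^{3/2})$ of the unit vector $o_k$. So $\|A_k\|\ge r/(2\sqrt d)$, and $\bar A_k=A_k/\|A_k\|$ is within $1/(2d^{3/2})$ of $o_k$. The entries of $A_0$ are at least $r/\sqrt d$. Hence $N\|A_k\|\ge M$ for all $k\ge0$.

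Fix $k$ and let $\zeta=S_\tau-\tau A_k$. This is a stopped martingale, so $E\|\zeta\|^2\le N$. Either $\|S_\tau\|\ge M$, or $\tau=N$ and $\tau\|A_k\|\ge M$. In both cases $\tau\|A_k\|\ge M-\|\zeta\|$. Therefore
\[
\|EU_k\|=\frac{E\tau\,\|A_k\|}{M+1}\ge\frac{M-\sqrt N}{M+1}\ge1-\frac{2\sqrt N}{M}=1-\frac1{2d}.
\]
Let $\bar A_0=A_0/\|A_0\|$ and $\bar J=J(\bar A_1,\dots,\bar A_m)$. By \eqref{eq:Exi}, $E\xi=c'\langle\bar A_0,\bar J\rangle\bar J$ with $c'\ge(1-1/(2d))^{2d-1}\ge1/e$. Replacing the arguments of $\bar J$ by $o_1,\dots,o_m$ one at a time shows that
\[
\|\bar J-\mathbf 1/\sqrt d\|\le\frac{m}{2d^{3/2}}\le\frac1{2\sqrt d}.
\]
So every entry of $\bar J$ is at least $1/(2\sqrt d)$. The entries of $\bar A_0$ are positive and sum to at least $1$, so $\langle\bar A_0,\bar J\rangle\ge1/(2\sqrt d)$. Thus $E\xi_j\ge1/(4ed)\ge1/(11d)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
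Part (a). Enumerate by $i=1,2,\dots$ all $d$-tuples of open rectangles with rational corners. Let $h^i_j$ be $\min\{f_0,1-f_0\}$ times the indicator of the $j$th rectangle in tuple $i$. Let $A^i$ be the corresponding matrix, and let $\xi^i$ be the step computed from the first $2m+1$ observations with $N=1$. Define
\[
\hat f=f_0+\sum_{i\ge1}2^{-i}\langle\xi^i,h^i\rangle/\sqrt d .
\]
Then $|\hat f-f_0|\le\min\{f_0,1-f_0\}$, so $\hat f$ is a rule. By \eqref{eq:A} and Lemma \ref{lem:step}(a), it is safe and budget neutral, and it strictly raises expected welfare if some $\det(A^i)\ne0$.

Suppose all these determinants vanish. Then the columns of all the $A^i$ lie in a common hyperplane through the origin. So for some $a\ne0$, the function $\min\{f_0,1-f_0\}\sum_ka_k\delta_k$ has integral zero over every rational rectangle. It therefore vanishes almost everywhere, and $Q$ is not regular.

Part (b). Let $\hat f$ be safe. Put $\iota_0=1$ and $\iota_k=-1$ for $k\ge1$, and define
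\[
H_k(Q)=\iota_k\int\delta_kv_Q\,dP_X .
\]
Safety means $H_k\ge0$ on $\mathcal Q$. We must show that all $H_k$ vanish in the stated cases. Note that $H_k(Q)$ is the integral of a fixed bounded function with respect to $P^{\otimes(n+1)}$. We call the outcome variable $0$ and the $k$th cost variable $k$. For $\sigma\in\{-1,1\}^d$, let $Q^\sigma\in\mathcal Q$ be obtained by multiplying both potential values of variable $k$ by $\sigma_k$. All distributions below have the same $P_X$.

\emph{Step 1: $v_Q=0$ almost everywhere outside $I$, for every $Q$.} Let $\bar Q$ be the average of the $Q^\sigma$. All effects vanish under $\bar Q$, so $v_{\bar Q}=0$ almost everywhere by Lemma \ref{lem:null}. For $x\notin I$, the difference $\hat f(x)-f_0(x)$ cannot take both signs. Hence, for almost every such $x$, it is zero almost surely under $\bar Q$. The same holds under $Q$, because $Q\le2^d\bar Q$.

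\emph{Step 2: all $H_k(Q)$ vanish if $Q$ is not regular.} Suppose $\sum_ka_k\delta_k=0$ almost everywhere on $I$, and first let every $a_k$ be nonzero. For $t\in[-1,1]^d$, let $Q_t$ be the mixture of the $Q^\sigma$ in which the $\sigma_k$ are independent with means $t_k$. Its effects are $t_k\delta_k$, and $H_k(Q_t)$ is a polynomial in $t$. Consider the nonempty open set of $t$ where $\lambda_k=\iota_ka_k/t_k>0$ for all $k$. There, Step 1 gives
\[
\sum_k\lambda_kH_k(Q_t)=\int_I\Big(\sum_ka_k\delta_k\Big)v_{Q_t}\,dP_X=0 .
\]
Each $H_k(Q_t)$ is nonnegative, so each vanishes on that set and hence identically. Taking $t=\mathbf 1$ gives $H_k(Q)=0$.

Now suppose that $O=\{k:a_k=0\}$ is nonempty, and choose $j\notin O$. Define $Q_\epsilon\in\mathcal Q$ by replacing variable $j$, independently with probability $\epsilon\in(0,1)$, by the average of the variables in $O$. The new $j$th effect is $\delta_j'=(1-\epsilon)\delta_j+\epsilon|O|^{-1}\sum_{k\in O}\delta_k$. Solving for $\delta_j$ and substituting gives a linear relation among the new effects in which all coefficients are nonzero. So $H_k(Q_\epsilon)=0$, and we let $\epsilon\to0$.

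\emph{Step 3: all $H_k(Q)$ vanish if $n\le2m$.} For $t\in\mathbb R^d$ with average entry $\bar t$, let
\[
\mu_t(\sigma)=2^{-d}\Big(1+\sum_kt_k\sigma_k\Big)+\bar t\,\Big[1\{\sigma=\mathbf 1\}-2^{-d}\Big(1+\sum_k\sigma_k\Big)\Big].
\]
These weights are affine in $t$, sum to one, and satisfy $\sum_\sigma\sigma_k\mu_t(\sigma)=t_k$. They are positive for $t$ near $0$, and $\mu_{\mathbf 1}$ is the point mass at $\mathbf 1$. Let $p_k(t)$ be the integral defining $H_k$, evaluated at the signed measure $\sum_\sigma\mu_t(\sigma)Q^\sigma$. It is a polynomial of degree at most $n+1<2d$, and $p_k(\mathbf 1)=H_k(Q)$.

Near $0$ the measure belongs to $\mathcal Q$ and has effects $t_j\delta_j$. So in that neighborhood $p_k\ge0$, and by Step 2, $p_k=0$ whenever some $t_j=0$. Such points are local minima, so $\partial p_k/\partial t_j$ vanishes there as well. Hence $t_j^2$ divides $p_k$ for each of the $d$ indices $j$. A nonzero polynomial with this property has degree at least $2d$. Thus $p_k=0$.
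\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:level}]
Part (a). An accepted level has $2r_l\le1$. So $L$ is finite, $N_l\le65d^3/r_l^2$, and $T_l\le3001d^32^l\log(d/\alpha)$. The number of observations used in Step 3 is at most
\[
\sum_{l\le L}2d\,N_lT_l\le\frac{2\cdot65\cdot3001}{10^6}\,n\sum_{l\ge1}2^{-l}\le\frac n2 .
\]
Since $\beta_l\le4^{-2^l}$ and $\beta_{l+1}=\beta_l^2$, we have $\sum_{i>l}\beta_i\le\beta_l$ and $\beta\le2\beta_1\le\alpha$. Let $\bar g\in\G$ be the average of the candidates under their initial weights, with $\bar g=f_0$ if $L=0$. Using $\sum_js_j=0$, we obtain
\begin{equation}\label{eq:res}
\fres-f_0=-\frac{\beta}{1-\beta}(\bar g-f_0),\qquad \frac{\beta}{1-\beta}\le1,\qquad \Kh(\bar g-f_0)=0,\qquad\Wh(\bar g-f_0)\ge0 .
\end{equation}
Thus $\fres$ lies on the segment from $f_0$ to $(f_0-\alpha\bar g)/(1-\alpha)$, and belongs to $\mathcal C$. Each update preserves the total weight. It keeps the weights positive because $\eta|\xi_j|\le\eta\sqrt d<1$ for $j=0,\dots,d$.

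Part (b). By \eqref{eq:res}, $\Kh(h_j)=r_ls_j$ and $\Wh(h_j)\ge2r_l$. The population values differ from these by at most $2\Delta\le r_l/(4d^2)$ in each coordinate. So Lemma \ref{lem:step}(b) applies to every step at level $l$, conditionally on the past. It gives $E\xi_j\ge1/(11d)$ for $j\ge1$, and hence $E\xi_0\le-1/11$.

Consider the potential $\Psi=\sum_{j=1}^dw_0/w_j$. Let $p_j=\eta(\min_iw_i)/w_j\le\eta$ for $j=0,\dots,d$. An update multiplies $w_0/w_j$ by $(1+p_0\xi_0)/(1+p_j\xi_j)$. For $|b|\le1/2$,
\[
\frac{1+a}{1+b}=1+a-b-\frac{b(a-b)}{1+b}\le1+a-b+2|b|(|a|+|b|).
\]
As $|\xi_0|\le\sqrt d$ and $|\xi_j|\le1$, the conditional mean of the multiplier is at most
\[
1-\frac{p_0}{11}-\frac{p_j}{11d}+2\eta\big(p_0\sqrt d+p_j\big)\le1-\frac{p_0+p_j}{22d}.
\]
No term of $\Psi$ therefore increases in mean. For the index $j\ge1$ with the smallest weight, we have $\max\{p_0,p_j\}=\eta$ and $w_0/w_j\ge\Psi/d$. So the conditional mean of $\Psi$ after the update is at most
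\[
\Big(1-\frac{\eta}{22d^2}\Big)\Psi\le e^{-1/(1000d^3)}\,\Psi .
\]
At the start of level $l$, $\Psi\le d^2/\beta_l\le\beta_l^{-2}$. At all times $w_0\le\Psi$. After $T_l$ updates we obtain $E_1z_l\le\beta_l^{-2}\beta_l^3=\beta_l$.
\end{proof}

\subsection{Proofs for Section \ref{sec:analysis}}

Write $R_0=R(f_0)\ge0$. The next lemma compares the sample and population frontiers.

\begin{lemma}\label{lem:frontier}
Suppose \eqref{eq:slope} holds, $r>0$ and $r+d\Delta\le\gamma$. For every $b$ with $\|b\|\le r$, there is $g\in\G$ with $\Kh(g-f_0)=b$ and $\Wh(g-f_0)\ge R_0-u(r+d\Delta)-\Delta$.
\end{lemma}

\begin{proof}
Let $r'=r+d\Delta$ and $\epsilon>0$. The set
\[
\{\Kh(g-f_0):g\in\G,\ \Wh(g-f_0)\ge R_0-ur'-\Delta-\epsilon\}
\]
is compact and convex. For any unit vector $y$, \eqref{eq:slope} provides $g\in\G$ with $K(g-f_0)=r'y$ and $W(g-f_0)\ge R_0-ur'-\epsilon$. Then $\Kh(g-f_0)$ belongs to the set, and $\langle y,\Kh(g-f_0)\rangle\ge r'-\sqrt m\Delta\ge r$. By the separating hyperplane theorem, the set contains the ball of radius $r$ around $0$. Now let $\epsilon\to0$ and use compactness.
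\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Part (a). The mixture in Step 2 equals $f_0$. Each update adds $\eta(\min_iw_i)\langle\xi,h\rangle$ to it. Here $h$ and the weights are determined by earlier observations, while $\xi$ is computed from new ones. By \eqref{eq:A} and Lemma \ref{lem:step}(a), the conditional mean change in $K$ is zero and that in $W$ is nonnegative. The number of updates is fixed given the first $n_0$ observations, so summing over updates proves the claim.

For the other parts we first locate the final weight. Let $l^*$ be the smallest $l\ge1$ with $r_l\ge8d^2\Delta$, and put $r^*=r_{l^*}\le r_1+16d^2\Delta$. Since $\log(d/\alpha)\le d\log(1/\alpha)$, we have
\begin{equation}\label{eq:rstar}
E[(r^*)^2]\lesssim\varepsilon_n^2 .
\end{equation}
Assign to $g_{ij}$ the grade $\max\{i,l^*\}$ and to $\fres$ the grade $\max\{L+1,l^*\}$. Let $\omega_l$ be the final weight on rules of grade $l$. If $l\ge l^*$ and $l>L$, no rule has grade above $l$. If $l^*\le l\le L$, the rules of grade above $l$ are $\fres$ and the candidates at later levels. After level $l$, weight moves only among these rules, so their final weight is $z_l+\sum_{l<i\le L}\beta_i$. Lemma \ref{lem:level}(b) gives
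\begin{equation}\label{eq:tail}
E_1\sum_{i>l}\omega_i\le2\beta_l\qquad\text{for all }l\ge l^*.
\end{equation}
Consequently, for any $\varphi\ge0$ with $\varphi(2r)\le4\varphi(r)$,
\begin{equation}\label{eq:avg}
E_1\sum_{l\ge l^*}\omega_l\varphi(r_l)\le\varphi(r^*)\Big(1+2\sum_{l\ge l^*}4^{-2^l}4^{l+1-l^*}\Big)\le2\varphi(r^*).
\end{equation}

Part (b). By Step 1 and \eqref{eq:res}, a rule $g$ of grade $l$ has $\|K(g)-B\|\le r_l+d\Delta\le2r_l$. Use convexity of the squared norm, \eqref{eq:avg} with $\varphi(r)=4r^2$, and \eqref{eq:rstar}.

Part (c). Let $\varphi(r)=7(1+u)r+4r^2/\gamma^2$. We claim that every rule of grade $l$ has regret at most $\varphi(r_l)$. If $r_l>\gamma/2$, this follows from $R\le1$.

Suppose $r_l\le\gamma/2$. Then $r_l+d\Delta\le2r_l\le\gamma$. By Lemma \ref{lem:frontier}, every program at a level $i\le l$ is feasible, and its solution satisfies
\begin{equation}\label{eq:value}
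\Wh(g_{ij}-f_0)\ge R_0-2ur_l-\Delta .
\end{equation}
Hence $R(g_{ij})\le2ur_l+2\Delta\le\varphi(r_l)$. If $\fres$ has grade $l$, then level $L+1\le l$ was rejected, and \eqref{eq:value} gives $R_0\le2r_l+2ur_l+\Delta\le3(1+u)r_l$. The rule $\bar g$ in \eqref{eq:res} has $\|K(\bar g)-B\|\le d\Delta\le r_l$. By \eqref{eq:upper}, $W(\bar g-f_0)\le R_0+ur_l$. So
\[
R(\fres)=R_0+\frac\beta{1-\beta}W(\bar g-f_0)\le2R_0+ur_l\le\varphi(r_l),
\]
which proves the claim.

Regret is affine in the rule, so $\max\{R(\hat f_{\mathrm{BN}}),0\}\le\sum_l\omega_l\varphi(r_l)$. The first bound now follows from \eqref{eq:avg} and \eqref{eq:rstar}. For the second, take $u=1/\gamma$, and use $R\le1$ when $\varepsilon_n>\gamma$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:vc}]
Assumption \ref{as:class}(ii) holds because $\F$ has finitely many restrictions to a sample.

Part (a). The supremum defining $\Delta$ can be taken over $\F$. Applying (F1) to each of the $d$ coordinates, and bounding the variance of the term involving $f_0$, gives $E\Delta^2\lesssim dV/n$.

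Part (b). Write $\G_n$ and $W_n^*$ for the class and frontier at sample size $n$. The classes increase, and their union is dense in $L^1(P_X)$ among all rules. The set $\{K(h):|h|\le\alpha\}$ is convex and symmetric, and it spans $\mathbb R^m$ by linear independence. So the costs of all rules include a ball of some radius $2\gamma\le1$ around $B$. The support functions of the polytopes $K(\G_n)$ increase to the support function of the set of all costs, uniformly on the unit sphere by Dini's theorem. Hence $K(\G_n)$ contains the ball of radius $\gamma$ around $B$ for large $n$. As the VC dimension is $o(n)$, part (a) gives $EW(\hat f_{\mathrm{BN}})\ge W_n^*(B)-o(1)$.

If $K(f)=B$, choose $g_n\in\G_n$ converging to $f$ in $L^1(P_X)$. By \eqref{eq:upper}, $W_n^*(B)\ge W(g_n)-\|K(g_n)-B\|/\gamma\to W(f)$. Conversely, $EW(\hat f_{\mathrm{BN}})$ is the welfare of the rule $x\mapsto E\hat f_{\mathrm{BN}}(x)$, whose cost is $B$.
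\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fast}]
Let $\mathcal L=W-\langle p,K\rangle$, with maximum $\mathcal L^*$ over $\G$. Then $W^*(B)=\mathcal L^*+\langle p,B\rangle$, and neutrality gives
\[
ER(\hat f_{\mathrm{BN}})=E[\mathcal L^*-\mathcal L(\hat f_{\mathrm{BN}})].
\]
The costs of the $d$ maximizers are the vertices of a simplex with $B$ in its interior. So $f_0$ is not among them, and $R_0>0$.

When $\Delta$ is small, affine independence of the vertices provides $\hat p$ near $p$ at which these $d$ rules tie in $\Wh-\langle\hat p,\Kh\rangle$. All other members of $\F\cup\{f_0\}$ are then strictly worse. When $r_l$ is also small, $\Kh(f_0)+r_ls_j$ lies in the convex hull of the sample costs of the $d$ rules. Every solution $g_{lj}$ is then a mixture of them, and $\Wh(g_{lj}-f_0)$ is near $R_0$. So there is $r^\circ>0$ such that, if $\Delta\le r^\circ/(8d^2)$, all levels with $r_l\le2r^\circ$ are accepted and their candidates have $\mathcal L=\mathcal L^*$.

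For large $n$, choose $l$ with $r^\circ<r_l\le2r^\circ$. On the event $\Delta\le r^\circ/(8d^2)$ we have $l^*\le l\le L$. By \eqref{eq:tail}, the expected weight outside the first $l$ levels is then at most $2\beta_l$. Since $2^l$ is of order $\sqrt n$, $\beta_l\le e^{-c_1\sqrt n}$ for some $c_1>0$. The complementary event has probability exponentially small in $n$ by Hoeffding's inequality. As $\mathcal L$ is bounded, the result follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:gibbs}]
Part (a). If $d\rho/d\pi\le1/\alpha$, then $(\pi-\alpha\rho)/(1-\alpha)$ is a probability measure. The densities bounded by $1/\alpha$ form a weakly compact subset of $L^2(\pi)$. So Assumption \ref{as:class} holds, and $K(\G)$ is compact.

Let $\zeta_k(\theta)$ be the centered mean of $\Gamma_k(f_\theta-f_0)(X)$ over the first $n_0$ observations. Hoeffding's inequality gives $\Pr(|\zeta_k(\theta)|>t)\le2e^{-n_0t^2/2}$, so $Ee^{n_0\zeta_k(\theta)^2/4}\le3$. For the distributions defining $\G$, $D_{\mathrm{KL}}(\rho,\pi)\le\log(1/\alpha)$. By (F2) and Jensen's inequality,
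\[
E\Delta^2\le\sum_{k=0}^mE\sup_\rho\int\zeta_k^2\,d\rho\le\frac{4d\log(3/\alpha)}{n_0}.
\]

Part (b). We smooth the comparison rule as in Pellatt (2022). For $\|\theta\|=1$, let $\rho_\theta=N(\theta,I_q/(nq))$. Completing the square gives
\[
\sup\frac{d\rho_\theta}{d\pi}=n^{q/2}\exp\Big(\frac{q}{2(1-1/n)}\Big)\le\frac1\alpha .
\]
Since $\|\theta'/\|\theta'\|-\theta\|\le2\|\theta'-\theta\|$, we have $E|f_{G,\rho_\theta}(X)-f_\theta(X)|\le2\nu/\sqrt n$. So every $f\in\mathcal M$ has a counterpart $g\in\G$ with $|W(f-g)|\le t$ and $\|K(f-g)\|\le t$, where $t=2d\nu/\sqrt n$.

If $t>\gamma/2$, the bound is trivial. Otherwise, comparing support functions shows that $Q\in\mathcal Q_{\gamma/2}$. For $f\in\mathcal M$ with $K(f)=B$, \eqref{eq:upper} gives $W(f)\le W(g)+t\le W^*(B)+2t/\gamma+t$. Now apply part (a).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Take $V$ points shattered by $\F$. Label $2m$ of them $x_k^\pm$, for $k=1,\dots,m$, and give each probability $1/(4m)$. Label the other $N=V-2m\ge V/(2m+1)$ points $x_1,\dots,x_N$ and give each probability $1/(2N)$. Fix $t\in[0,\gamma]$ and $\sigma\in\{-1,1\}^N$. All potential outcomes and costs are zero, with three exceptions under treatment:
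\begin{itemize}
\item at $x_k^\pm$, the $k$th cost is $\pm8m\gamma$;
\item at $x_1^\pm$, the outcome is $\pm\kappa$;
\item at $x_j$, the first cost takes the values $\pm\kappa$ and has mean $\sigma_jt$.
\end{itemize}
Then $K(\G)\supset[-2\gamma,2\gamma]^m$ and $\|B\|\le\gamma/4$, so this distribution is in $\mathcal Q_\gamma$. With $u=\kappa/(8m\gamma)$,
\[
W(f)-uK_1(f)=-\frac{ut}{2N}\sum_{j}\sigma_jf(x_j).
\]
This is maximized by treating $x_j$ exactly when $\sigma_j=-1$. Such a rule in $\G$ can be given cost $B$ by adjusting its treatment probabilities at the points $x_k^\pm$. Hence every estimator satisfies
\begin{equation}\label{eq:lb}
ER(\hat f)=\frac{ut}{2}\,\mathrm{err}-u\big(EK_1(\hat f)-B_1\big),\qquad
\mathrm{err}=\frac1N\sum_jE\big|\hat f(x_j)-1\{\sigma_j=-1\}\big| .
\end{equation}
Put $a=t/\kappa\le1/8$.

Part (b). Let $t=\min\{\gamma,\kappa\sqrt{N/(3n)}\}$. If two sign vectors differ in one coordinate, the KL divergence between the laws of the sample is at most
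\[
\frac n{2N}\,a\log\frac{1+a}{1-a}\le\frac{3na^2}{2N}\le\frac12 .
\]
By Pinsker's inequality, their total variation distance is at most $1/2$. The two expected errors at that coordinate therefore sum to at least $1/2$. Averaging over $\sigma$ shows that $\mathrm{err}\ge1/4$ for some $\sigma$. If the expected overrun is at most $t/16$, then \eqref{eq:lb} gives $ER(\hat f)\ge ut/16$. This proves (b) for $c$ small enough.

Part (a). Safe estimators satisfy the condition in (b). If $\alpha>1/16$, then $\log(1/\alpha)\le V$ and we are done. Otherwise take $\sigma=-\mathbf 1$ and $t=\min\{\gamma,\kappa\sqrt{\log(1/\alpha)/(4n)}\}$. Compare this distribution with the one that has $t=0$. The latter has $\delta_0=u\delta_1$, so by Lemma \ref{lem:null} the statistic $N^{-1}\sum_j\hat f(x_j)$ has mean $\alpha$ there. Under the former, its mean is $p=1-\mathrm{err}$.

The KL divergence of the former sample law from the latter is at most $na^2/2\le\frac18\log(1/\alpha)$. Apply the data processing inequality to a coin whose bias is this statistic. It shows that the same divergence is at least
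\[
p\log\frac p\alpha+(1-p)\log\frac{1-p}{1-\alpha}\ge p\log\frac1\alpha-\log2\ge\Big(p-\frac14\Big)\log\frac1\alpha .
\]
Hence $p\le1/2$, and \eqref{eq:lb} gives $ER(\hat f)\ge ut/4$. Combining this with (b) completes the proof.
\end{proof}

\end{document}
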